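# Optimal Interventions in Networked Microfinance Economies: A Threshold at Elasticity Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A donor who wants to help poor borrowers usually funds their lenders and lets the market decide who benefits. We determine when the best distribution of such grants can be computed. We use the networked market of Irfan and Ortiz, with villages that have a constant elasticity of substitution (CES) $\sigma$ across lenders and a common rate of revenue generation. This is a CES Fisher market. For $1\le\sigma\le2$, we show that on every network each village's equilibrium utility is a concave function of the lenders' funds. Any concave power mean of the utilities can then be maximized in polynomial time, to exponential precision. For every other fixed $\sigma>0$, the egalitarian and equal-weight Nash goals are NP-hard to approximate within any constant factor. If villages may have two different rates of revenue generation, the egalitarian goal is hard for every $\sigma\ge1$, and also in Irfan and Ortiz's original model. The threshold at two carries over to optimal commodity taxation for CES consumers with fixed incomes.

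## 1 Introduction

Microfinance has depended on donors since its early years. Even Grameen Bank, its best-known success, relied on substantial subsidies as it expanded [23]. Much of this money goes to microfinance institutions (MFIs), which lend it wherever they have branches. Extra funds lower an MFI's interest rate, draw borrowers away from its competitors, and change rates in villages that the MFI has never served. A grant meant for a poor village may end up financing its richer neighbors.

Irfan and Ortiz [20] modeled these effects as a networked market and showed how to predict the outcome of a given intervention. They closed by naming a long-term goal: to tell a donor which MFIs to fund, and by how much. The difficulty is that the donor's objective is defined only through an equilibrium, and there is no evident reason for it to be concave.

We answer their question for villages with CES preferences and a common rate of revenue generation. The answer depends on the elasticity of substitution $\sigma$. Let $n$ be the number of MFIs and $\Delta$ the largest number of MFIs in a village.

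| Elasticity | The donor's problem |
|---|---|
| $0<\sigma<1$ | NP-hard to approximate within $2^{n^C}$ for every constant $C$, even when $\Delta\le4$ (Theorem 5.3) |
| $1\le\sigma\le2$ | Concave on every network, and solvable to relative error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$ (Theorems 3.4 and 4.2) |
| $2<\sigma\le\infty$ | NP-hard to approximate within any constant, and not approximable within $2^{(\log n)^{1-\varepsilon}}$ unless NP has quasi-polynomial algorithms (Theorem 5.2) |

The middle row allows a different elasticity in each village and any weighted power mean with exponent at most one. The other rows hold for each fixed $\sigma$ and every equal-weight power mean with exponent at most zero. For $2<\sigma\le3$, our upper and lower bounds show that the best polynomial-time ratio for the egalitarian goal grows as $\Delta^{\Theta(\sigma-2)}$, unless P = NP. We also show that a common rate of revenue generation cannot be dispensed with (Theorem 5.4).

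We first discuss earlier work, and then present the model, the algorithms, the hardness results, and their policy implications. The longer proofs are in the Appendix.

## 2 Choosing Interventions in Strategic Settings

Causal strategic inference [20] changes the structure of a game and compares the equilibria before and after. For Fisher markets with CES buyers, this requires only convex programming, whatever the elasticity [10, 14].

**Optimal Intervention.** A policy-maker must also choose among interventions. Our results separate that task from prediction. The usual condition for well-behaved markets, gross substitutability, holds for all $\sigma\ge1$, yet it does not make the choice tractable.

**Review of Literature.** Galeotti, Golub, and Goyal [16] characterize optimal interventions in network games with linear best responses. Mossel and Roch [24] show that diminishing returns at each node of a diffusion imply diminishing returns for the whole network. Theorem 3.4 is a statement of that kind for markets. Park [26] studies supermodularity of welfare when a policy targets individuals and moves equilibrium prices. Peysakhovich, Kroer, and Usunier [27] steer Fisher markets with taxes and subsidies, and Goel and Plaut [17] counter inequality with nonlinear prices. Our donor controls only supplies, and prices stay linear and anonymous.

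Our problem is also related to the many-person Ramsey tax problem [11, 12], whose lack of convexity is a long-standing concern [1, 22]. Conditions on the curvature of demand were studied there by Harris [19]. We know of no earlier complexity classification of either problem by elasticity.

Several ingredients are classical. Changes of price variables give convex programs for *computing* CES exchange equilibria in part of the parameter range [9], while the rest is PPAD-hard [8]. Convexity of a village's *total* loan in our variables is Beckenbach's inequality [3], and we need the version for each lender separately. Passing from a convex map with an order-preserving inverse to a concave inverse is familiar from the theory of Newton's method [25]. Our reduction for $\sigma>2$ follows the pattern of those for Red-Blue Set Cover and related problems [6, 29]. The new difficulty is that a village with finite elasticity can be drawn away from a cheap lender by many expensive ones.

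## 3 Our Model of the Donor's Problem

There are $n$ MFIs and $m$ villages. Village $j$ borrows from a nonempty set $B_j$ of at most $\Delta$ MFIs, and every MFI serves some village. MFI $i$ has funds $T_i>0$ and charges interest rate $r_i$. Village $j$ has an endowment $d_j>0$ and earns $e_j\ge1$ per unit borrowed. All input numbers are rational.

*Village-side optimization problem.* Village $j$ chooses its loans by solving

$$\max_{\mathbf x_j\ge0}\ U_j(\mathbf x_j)\quad\text{subject to}\quad\sum_{i\in B_j}(1+r_i-e_j)\,x_{j,i}\le d_j.\tag{$P_V$}$$

It has an elasticity $\sigma_j\in(0,\infty]$ and positive weights $a_{j,i}$ that sum to one over $B_j$. Its utility is

$$U_j(\mathbf x_j)=\Big(\sum_{i\in B_j}a_{j,i}\,(x_{j,i}/a_{j,i})^{1-1/\sigma_j}\Big)^{\sigma_j/(\sigma_j-1)}.$$

We take limits at $\sigma_j=1$ (Cobb-Douglas) and at $\sigma_j=\infty$ (the total loan). By the power mean inequality, $U_j$ never exceeds the total loan.

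At an *equilibrium point*, each village solves $(P_V)$ and each MFI lends all its funds.

*Donor-side optimization problem.* Placing a unit of funds at MFI $i$ costs $c_i>0$, and the donor has a budget $S>0$. A *grant* is a vector $\mathbf s\ge0$ with $\sum_ic_is_i\le S$. The donor maximizes

$$W(\mathbf u)=\Big(\sum_j w_ju_j^p\Big)^{1/p},$$

where $\mathbf u$ lists the equilibrium utilities under the funds $\mathbf T+\mathbf s$. The weights $w_j\ge0$ sum to one, and $p\le1$ is a fixed rational number or $-\infty$. We call such a $W$ a *goal*. Every goal is concave, nondecreasing, and homogeneous of degree one.

A goal is *inequality-averse* if its weights are equal and $p\le0$. Such goals lie between the *egalitarian* goal $\min_ju_j$ and the *Nash* goal, the geometric mean. An $\alpha$-approximation is a grant that achieves at least $1/\alpha$ of the optimum.

**Justification of Modeling Aspects.**

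*Diversification.* The network, budget constraint, and market clearance are those of [20]. There, a village maximizes

$$\sum_ix_{j,i}+\lambda\sum_ix_{j,i}\log(1/x_{j,i}).\tag{1}$$

This is the first-order expansion in $\lambda$ of $\sum_ix_{j,i}^{1-\lambda}$, which represents CES preferences with equal weights and $\sigma=1/\lambda$. Unlike (1), CES preferences do not depend on the unit of currency. The two models coincide at $\lambda=0$. Theorem 5.4 treats (1) itself.

*Goals.* The geometric mean weighted by endowments can be optimized at every elasticity, because the market itself maximizes it [14]. That goal gives the most weight to the richest villages, which is seldom a donor's intention.

### 3.1 Special Case: A Common Rate of Revenue Generation

Until Section 5.3, we assume that $e_j=e$ for all $j$. The market is then a Fisher market with prices $q_i=1+r_i-e$. We call $y_i=1/q_i$ the *leverage* of MFI $i$: it is the loan that one unit of endowment can support there.

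For finite $\sigma_j$, the standard solution of $(P_V)$ is

$$x_{j,i}(\mathbf y)=d_ja_{j,i}\,\frac{y_i^{\sigma_j}}{N_j(\mathbf y)^{\sigma_j-1}},\qquad N_j(\mathbf y)=\Big(\sum_{k\in B_j}a_{j,k}\,y_k^{\sigma_j-1}\Big)^{1/(\sigma_j-1)},\tag{2}$$

and its utility is $d_jN_j(\mathbf y)$. At $\sigma_j=1$, $N_j$ is the weighted geometric mean. At $\sigma_j=\infty$, it is the maximum, and the village borrows only from MFIs that attain it. Let $D_i(\mathbf y)$ be the total demand for MFI $i$'s loans. Both $D_i$ and $N_j$ are homogeneous of degree one.

**Property 3.1** (Eisenberg [14]). *For every $\mathbf T>0$ an equilibrium point exists, with positive prices. Equilibrium allocations maximize $\sum_jd_j\log U_j$, so the equilibrium utilities $u_j(\mathbf T)$ are unique.*

The next property is a standard consequence of gross substitutability (compare [4]).

**Property 3.2.** *Let $1\le\sigma_j<\infty$ for all $j$, and let $\mathbf y,\mathbf y'>0$. If $D(\mathbf y)\le D(\mathbf y')$, then $\mathbf y\le\mathbf y'$.*

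*Proof.* Suppose that $t=\max_ky_k/y'_k$ exceeds one and is attained at $i$. Then $\mathbf y\le t\mathbf y'$, with equality in coordinate $i$. By (2), $D_i$ is nonincreasing in the other coordinates. Hence $D_i(\mathbf y)\ge D_i(t\mathbf y')=tD_i(\mathbf y')>D_i(\mathbf y')$, a contradiction. □

In this range, the equilibrium leverage $\mathbf y(\mathbf T)$ is therefore unique and nondecreasing in $\mathbf T$.

### 3.2 Equilibrium Properties for Elasticities Between One and Two

**Lemma 3.3** (Convex Demand). *If $1\le\sigma_j\le2$, then $N_j$ is concave and every $x_{j,i}$ is convex in $\mathbf y$.*

*Proof.* $N_j$ is a power mean of order $\sigma_j-1\le1$, so it is concave. The function $(y,t)\mapsto y^{\sigma_j}/t^{\sigma_j-1}$ is the perspective of the convex function $y^{\sigma_j}$, so it is jointly convex. It is also nonincreasing in $t$. Substituting the concave function $N_j$ for $t$ therefore preserves convexity. □

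**Theorem 3.4** (Diminishing Returns). *Suppose that the villages have a common rate of revenue generation and that $1\le\sigma_j\le2$ for all $j$. On every network, each $y_i(\mathbf T)$ and each $u_j(\mathbf T)$ is concave and nondecreasing in $\mathbf T$.*

*Proof.* Take $\mathbf T''=t\mathbf T+(1-t)\mathbf T'$ with $0\le t\le1$, and put $\bar{\mathbf y}=t\mathbf y(\mathbf T)+(1-t)\mathbf y(\mathbf T')$. By Lemma 3.3,

$$D(\bar{\mathbf y})\le t\mathbf T+(1-t)\mathbf T'=D(\mathbf y(\mathbf T'')).$$

Property 3.2 gives $\bar{\mathbf y}\le\mathbf y(\mathbf T'')$, so each $y_i$ is concave. Finally, $u_j=d_jN_j(\mathbf y)$, and $N_j$ is concave and nondecreasing. □

The proof also covers nested CES preferences with an elasticity $\sigma_0$ across groups of MFIs and $\sigma_g$ within group $g$, provided $1\le\sigma_0\le\sigma_g\le2$. Demand is then a constant times $y_i^{\sigma_g}/(N_g^{\sigma_g-\sigma_0}N_j^{\sigma_0-1})$, where $N_g$ is the group's power mean. The denominator is the $(\sigma_g-1)$th power of a geometric mean of concave nondecreasing functions, as the argument requires.

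A small example shows what changes above two. Call a village *captive* if it has only one MFI. Take two MFIs, each with a captive village of endowment one, and a very poor village that uses both. Then $\mathbf y\approx\mathbf T$, and the poor village's utility is nearly proportional to a power mean of $(T_1,T_2)$ of order $\sigma-1$. For $\sigma>2$ this mean is convex, so the donor must choose between the two MFIs.

## 4 Computational Scheme

### 4.1 Computing an Optimal Grant

We let the donor choose leverages and pay for any resulting shortage of funds:

$$\max_{\mathbf y>0}\ W\big(d_1N_1(\mathbf y),\dots,d_mN_m(\mathbf y)\big)\quad\text{subject to}\quad\sum_ic_i\max\{0,D_i(\mathbf y)-T_i\}\le S.\tag{$P_D$}$$

---
**Algorithm 1** Outline of Grant Computation

1. Find a feasible and nearly optimal solution $\mathbf y$ of $(P_D)$.
2. For each MFI $i$, set $s_i=\max\{0,D_i(\mathbf y)-T_i\}$, rounded down.

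---

The program does not require markets to clear. The next lemma shows that nothing is lost by this.

**Lemma 4.1** (Exact Relaxation). *Let $1\le\sigma_j<\infty$ for all $j$. The optimum of $(P_D)$ equals the donor's optimum. For any feasible $\mathbf y$, the grant in Line 2, before rounding, achieves at least the objective value of $\mathbf y$.*

*Proof.* For any grant $\mathbf s$, the point $\mathbf y(\mathbf T+\mathbf s)$ is feasible and has the value of $\mathbf s$. Conversely, the grant in Line 2 satisfies $D(\mathbf y)\le\mathbf T+\mathbf s$. Property 3.2 gives $\mathbf y\le\mathbf y(\mathbf T+\mathbf s)$, and the objective is nondecreasing. □

**Theorem 4.2.** *Suppose that the villages have a common rate of revenue generation and that $1\le\sigma_j\le2$ for all $j$. For every goal, a $(1+\varepsilon)$-approximation can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

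*Proof Sketch.* By Lemma 3.3, $(P_D)$ is a convex program. Apply the ellipsoid method and Lemma 4.1. The numerical details are in Appendix A.1. □

### 4.2 Approximation for Larger Elasticities

For $\sigma>2$, define $\theta=(\sigma-2)/(\sigma-1)$, with $\theta=1$ when $\sigma=\infty$.

**Theorem 4.3.** *Suppose that the villages have a common rate of revenue generation and a common fixed elasticity $2<\sigma<\infty$. For every goal, both an $n$-approximation and a $(1+\varepsilon)\Delta^{\sigma\theta}$-approximation can be computed in polynomial time.*

*Proof.* The grant $s_i=S/(nc_i)$ satisfies $\mathbf T+\mathbf s\ge(\mathbf T+\mathbf s')/n$ for every grant $\mathbf s'$. Monotonicity and homogeneity give the first claim.

For the second, let $\tilde N_j(\mathbf y)=\sum_{i\in B_j}a_{j,i}^{1/(\sigma-1)}y_i$. Define $\tilde D$ by using $\tilde N_j$ in place of $N_j$ in the formula for $x_{j,i}$. As $\tilde N_j$ is linear, the proof of Lemma 3.3 shows that each $\tilde D_i$ is convex. Comparing the $\ell_1$ and $\ell_{\sigma-1}$ norms gives

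$$N_j\le\tilde N_j\le\Delta^\theta N_j,\qquad\tilde D\le D\le\Delta^{\sigma-2}\tilde D.$$

So $(P_D)$ with $\tilde N$ and $\tilde D$ is a convex program whose optimum is at least the donor's. Solve it as in Appendix A.1 to obtain $\tilde{\mathbf y}$, and put $\mathbf y=\Delta^{2-\sigma}\tilde{\mathbf y}$. Then $D(\mathbf y)\le\tilde D(\tilde{\mathbf y})$, so $\mathbf y$ is feasible for $(P_D)$. The objective falls by a factor of at most $\Delta^{\sigma-2+\theta}=\Delta^{\sigma\theta}$. Lemma 4.1 completes the proof. □

## 5 Limits of Computation

In this section, $\sigma$ is a fixed rational number or $\infty$, shared by all villages. Our instances have $c_i=1$ and equal weights $a_{j,i}=1/|B_j|$. With a common rate, a given grant can be evaluated to high precision in polynomial time through Property 3.1 [10]. It therefore suffices to create a gap in the optimum.

Fix a set of *target* villages and numbers $\tau>0$ and $G\ge1$. Call an instance *good* if some grant gives every village utility at least $\tau$. Call it *bad* if, under every grant, the geometric mean of the targets' utilities is at most $\tau/G$.

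**Lemma 5.1** (Splitting). *An instance with a common rate can be transformed, without changing $n$ or $\Delta$, so that the following holds for some $\tau'>0$. The optimum of every inequality-averse goal is at least $\tau'$ if the instance was good, and at most $2\tau'/G$ if it was bad. The time needed is polynomial in the input size, $|\log\tau|$, and $\log G$.*

*Proof.* Let $M\ge\tau$ bound the total funds after any grant. Then $M$ also bounds every utility. Replace each target by $R$ copies, each with $1/R$ of its endowment, and put $\tau'=\tau/R$. Total demand is unchanged, and each copy receives $1/R$ of the original utility. This settles the good case.

The other villages now form a fraction at most $m/R$ of all villages. In the bad case, the overall geometric mean is therefore at most

$$\frac{\tau}{RG}\Big(\frac{MRG}{\tau}\Big)^{m/R}.$$

A polynomially large $R$ satisfies $R\ge m\log_2(MRG/\tau)$, which makes the last factor at most two. □

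### 5.1 Close Substitutes

**Theorem 5.2.** *Fix $2<\sigma\le\infty$. The following hold even with a common rate of revenue generation.*

*(a) Every inequality-averse goal is NP-hard to approximate within any constant. For each $\varepsilon>0$, it has no polynomial-time $2^{(\log n)^{1-\varepsilon}}$-approximation unless NP has quasi-polynomial algorithms.*

*(b) For each fixed $\Delta\ge3$, the egalitarian goal is NP-hard to approximate within any constant less than $(1-1/\Delta)\Delta^\theta$.*

*Proof Sketch.* For (a), we reduce from Label Cover. Each edge is a poor village that needs one cheap MFI. Each vertex-label pair is a rich village that absorbs funds if its MFIs become cheap. A consistent labeling helps all poor villages while paying for one rich village per vertex. Spreading the funds thinly gives the poor villages little when $\sigma>2$. Part (b) is a reduction from hypergraph vertex cover. See Appendices A.2 and A.3. □

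### 5.2 Complements

**Theorem 5.3.** *Fix $0<\sigma<1$ and a constant $C$. Every inequality-averse goal is NP-hard to approximate within $2^{n^C}$, even with a common rate of revenue generation and $\Delta\le4$.*

*Proof Sketch.* When loans are complements, funding one MFI raises the rates of the others in the same village. This acts as a negation, and two layers of it encode hypergraph two-coloring. See Appendix A.4. □

### 5.3 General Case: Different Rates of Revenue Generation

What distinguishes the model of [20] from Fisher's is that loans help to repay themselves. When they do so at different rates, the tractable interval disappears.

**Theorem 5.4.** *Allow $e_j\in\{1,2\}$, and fix a constant $C$. The egalitarian goal is NP-hard to approximate within $2^{n^C}$, even when $\Delta=2$, in each of two settings:*

*(a) CES villages with any fixed $1\le\sigma\le\infty$;*

*(b) villages whose utility is (1), for any $0\le\lambda\le1/(2+\log(\max_iT_i+S))$.*

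The bound in (b) is Assumption 3.1 of [20], applied to the largest funds that a grant can create.

*Proof Sketch.* A productive village gains little until the MFI has met the demand of an unproductive one. This acts as a fixed charge, and we reduce from Vertex Cover. See Appendix A.5. □

## 6 Policy Implications

The first two observations assume a common rate and elasticities in $[1,2]$.

*Pilot programs.* Theorem 3.4 implies that, for $t\ge1$,

$$u_j(\mathbf T+t\mathbf s)-u_j(\mathbf T)\le t\,\big(u_j(\mathbf T+\mathbf s)-u_j(\mathbf T)\big).$$

Linear extrapolation from a pilot is thus an upper bound on every village's gain, with all network effects included. Moreover, every locally optimal grant is globally optimal.

*Ceilings and uncertainty.* A ceiling on $r_i$ is a lower bound on the concave function $y_i$. The grants that respect a set of ceilings therefore form a convex set. The donor may also face several scenarios with different networks or endowments. The expected goal and the worst-case goal are both concave in the grant.

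*Commodity taxation.* Suppose that consumers with CES preferences have fixed incomes $d_j$, and good $i$ is produced at unit cost $c_i$. A government sets consumer prices $q_i$ to maximize a goal while raising net revenue at least $\sum_jd_j-S$. Consumers spend all their income, so the revenue constraint is $\sum_ic_iD_i(\mathbf y)\le S$.

**Corollary 6.1.** *If all elasticities lie in $[1,2]$, this tax problem is convex in the inverse prices and has a polynomial-time $(1+\varepsilon)$-approximation. For every fixed $2<\sigma<\infty$, inequality-averse goals are as hard to approximate as in Theorem 5.2(a).*

*Proof.* Convexity is Lemma 3.3. For the algorithm, solve $(P_D)$ with $T_i=\varepsilon S/(nc_i)$ and budget $(1-\varepsilon)S$. Its feasible points are feasible tax policies, and every feasible tax policy becomes feasible for it after scaling $\mathbf y$ by $1-\varepsilon$.

For hardness, use the market of Appendix A.2 with $S=4$. The good case exhibits a $\mathbf y$ with total demand at most 4. The bad case uses only that total demand is at most 5. Lemma 5.1 applies unchanged. □

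*Scope.* Elasticities in $[1,2]$ describe much stronger diversification than the value $\lambda=0.05$ chosen in [20]. For markets of closely substitutable loans, our results explain why general guarantees are limited. They do not show that particular real instances are hard. We leave open the hardness of goals with $0<p\le1$, and the exact exponent of $\Delta$, which lies between $\theta$ and $\sigma\theta$ for the egalitarian goal.

# Appendix

## A Complete Proofs

### A.1 Proof of Theorem 4.2

We use the following result [18, Section 4.3]. A linear function can be weakly optimized in oracle-polynomial time over a convex body given by a weak membership oracle, an inscribed ball, and a circumscribed ball.

Let $F$ be the objective of $(P_D)$. Put $d=\sum_jd_j$ and $\ell=\min_iT_i/(2d)$. At most $d$ is spent at any MFI, so $D_i(\mathbf y)\le dy_i$. Hence every equilibrium after a grant has all $y_i\ge2\ell$, and every point of $[\ell,2\ell]^n$ is feasible at zero cost.

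If $k$ has the largest leverage in $B_j$, then (2) gives $x_{j,k}\ge d_ja_{j,k}y_k$. So every coordinate of a feasible point is at most $\max_{j,k}(T_k+S/c_k)/(d_ja_{j,k})$.

It therefore suffices to maximize $z$ over

$$K=\{(\mathbf y,z):\ \mathbf y\text{ is feasible},\ y_i\ge\ell\text{ for all }i,\ 0\le z\le F(\mathbf y)\}.$$

By Lemma 3.3, $K$ is convex. It has an outer bound of polynomial bit length and contains the box $[\ell,2\ell]^n\times[0,\ell\min_jd_j]$.

Within these bounds, the cost and $F$ can be evaluated to $b$ bits in time polynomial in $b$ and the input size. At the center of the box, every constraint has slack at least $2^{-\mathrm{poly}}$. By convexity, a point that nearly satisfies the constraints enters $K$ after a small move toward that center. This gives a weak membership oracle, and it also turns the weakly optimal output into a feasible point. The optimum is at least $\ell\min_jd_j$, so additive error converts to relative error.

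Finally, round each $s_i$ down to a nonnegative rational, with error at most $\varepsilon T_i$. Then $\mathbf T+\mathbf s\ge(1-\varepsilon)D(\mathbf y)$. Property 3.2 gives $\mathbf y(\mathbf T+\mathbf s)\ge(1-\varepsilon)\mathbf y$. Rescaling $\varepsilon$ proves the theorem.

For the program in Theorem 4.3, the same argument applies with the outer bound on $\mathbf y$ multiplied by $\Delta^{\sigma-2}$. □

### A.2 Proof of Theorem 5.2(a)

We use Label Cover in the following form [2, 13, 15]. There is a constant $\gamma<1$ such that, for every $k$, a 3-CNF formula of size $\nu$ can be converted in time $\nu^{O(k)}$ into:

- a biregular bipartite graph $(X,X',E)$;
- label sets $A,A'$ of size at most $7^k$;
- a map $\pi_f:A\to A'$ for each edge $f$.

A labeling satisfies $f$ if $\pi_f$ maps the label of its endpoint in $X$ to the label of its other endpoint. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, none satisfies more than a fraction $\delta=\gamma^k$.

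**Construction.** Put $\beta=\sigma-1>1$, $\xi=1/(|A|+|A'|)$, $\eta=\xi/|E|$, and $S=4$. For each $f\in E$ and $a\in A$, create an MFI $(f,a)$ with funds $\eta$. There are three kinds of village.

- For $v\in X$ and $a\in A$, village $(v,a)$ has endowment $1/|X|$ and uses the MFIs $(f,a)$ with $f\ni v$.
- For $v'\in X'$ and $b\in A'$, village $(v',b)$ has endowment $1/|X'|$ and uses the MFIs $(f,a)$ with $f\ni v'$ and $\pi_f(a)=b$. It is omitted if there are none.
- For $f\in E$, a target village has endowment $\eta$ and uses the MFIs $(f,a)$, $a\in A$.

Call the first two kinds *rich*. Each of these two kinds partitions the MFIs.

Let $\mathbf y_f=(y_{(f,a)})_{a\in A}$ and $\tau=\eta|A|^{-1/\beta}$. Target $f$ has utility $\tau\|\mathbf y_f\|_\beta$. Village $j$'s total loan per unit of endowment is

$$L_j=\frac{\sum_{i\in B_j}y_i^{\beta+1}}{\sum_{i\in B_j}y_i^{\beta}},$$

or $\max_{i\in B_j}y_i$ when $\sigma=\infty$. By Chebyshev's sum inequality, $L_j$ lies between the average and the maximum of the leverages in $B_j$.

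**Satisfiable formulas give good instances.** Take a labeling that satisfies every edge. Set $y_{(f,a)}=1$ if $a$ labels the endpoint of $f$ in $X$, and $y_{(f,a)}=\xi$ otherwise. When $\sigma=\infty$, let villages split their loans equally among their best MFIs.

At each vertex, only one rich village contains an MFI of leverage one. So the rich villages borrow at most $2+\xi(|A|+|A'|)=3$ in total. The targets borrow at most $\eta|E|\le1$.

Leverage is constant within each village $(v,a)$. Each MFI $i$ therefore lends $y_i/|E|\ge\eta$ to its village of the first kind. Hence $D(\mathbf y)-\mathbf T$ is a grant, and $\mathbf y$ is an equilibrium after it. Rich villages have utility at least $\xi/|E|\ge\tau$, and targets have utility at least $\tau$.

**Unsatisfiable formulas give bad instances.** After any grant, total funds are at most $4+\xi|A|\le5$. At equilibrium, therefore,

$$\frac1{|X|}\sum_{v,a}L_{(v,a)}+\frac1{|X'|}\sum_{v',b}L_{(v',b)}\le5.\tag{3}$$

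Put $z_f=\|\mathbf y_f\|_1$. Since $L_{(v,a)}$ is at least the average leverage in that village, (3) gives

$$\frac1{|E|}\sum_fz_f\le5.\tag{4}$$

Let $h=(10^9\delta)^{1/4}$, with $k$ large enough that $h\le1$, and let $\mu=h^2/200$. Call an MFI *cheap* if its leverage is at least $h$. Call a rich village *active* if $L_j\ge\mu$.

We claim that an inactive rich village $j$ contains at most $\frac1{100}\sum_{i\in B_j}y_i$ cheap MFIs. For $\sigma=\infty$ it contains none. For finite $\sigma$, use the identity

$$\sum_{i\in B_j}y_i^\beta(y_i-L_j)=0.$$

A cheap MFI contributes at least $h^{\beta+1}/2$. A negative term has $y_i<L_j<\mu$, so its absolute value is at most $\mu^\beta y_i\le h^{\beta+1}y_i/200$. The claim follows.

Each of the following four classes contains at most a tenth of the edges.

1. *Edges $f$ for which some cheap MFI $(f,a)$ lies in an inactive rich village.* Sum the claim over both partitions and use (4).
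2. *Edges with an endpoint that has more than $50/\mu$ active villages.* Use (3), biregularity, and Markov's inequality.
3. *Edges with $z_f>50$.* Use (4).
4. *Edges outside classes 1 and 2 that have a cheap MFI.* At each vertex with an active village, choose one uniformly at random and use its label. Label the other vertices arbitrarily. An edge of this class is satisfied with probability at least $(\mu/50)^2=h^4/10^8=10\delta$. No labeling satisfies more than a fraction $\delta$, which gives the bound.

Thus at least half of the edges have no cheap MFI and satisfy $z_f\le50$. For these edges,

$$\|\mathbf y_f\|_\beta\le(z_fh^{\beta-1})^{1/\beta}\le50h^\theta.$$

The outer inequality also holds for $\sigma=\infty$. Every edge satisfies $\|\mathbf y_f\|_\beta\le z_f$. So $\|\mathbf y_f\|_\beta\le50+z_f$ for all edges, with an additional factor $h^\theta$ for at least half of them.

By (4) and the AM-GM inequality, the geometric mean of the targets' utilities is at most $55\tau h^{\theta/2}$. The instance is bad with $G=h^{-\theta/2}/55=2^{\Omega(\theta k)}$.

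**Conclusion.** Apply Lemma 5.1. A large constant $k$ gives any constant gap. With $k=\lceil(\log\nu)^C\rceil$, the reduction takes quasi-polynomial time and $\log n=O((\log\nu)^{C+1})$. For large $C$, the gap exceeds $2^{(\log n)^{1-\varepsilon}}$. □

### A.3 Proof of Theorem 5.2(b)

For $\Delta\ge3$, minimum vertex cover in $\Delta$-uniform hypergraphs is NP-hard to approximate within any constant less than $\Delta-1$ [5]. Take such a hypergraph, with $n$ vertices, edge set $E$, and minimum cover size $K$. Fix a small $\varepsilon>0$ and let $S=1$.

Each vertex is an MFI with funds $\varepsilon/n$ and a captive village of endowment one. Each hyperedge is a village with endowment $\eta=\varepsilon/(4n|E|)$ that uses its own vertices.

Let $t_i$ be the funds after a grant. The captive village borrows $y_i$, and the other villages borrow at most $\varepsilon y_i$ from $i$. Hence $t_i/(1+\varepsilon)\le y_i\le t_i$. In particular, captive villages have utility at least $2\eta$.

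Dividing the budget equally over a minimum cover gives every village utility at least

$$\frac{\eta\,\Delta^{\theta-1}}{(1+\varepsilon)K}.$$

Conversely, suppose that a grant has value at least $\eta w$. Every hyperedge then contains a vertex with $t_i\ge y_i\ge w$. These vertices form a cover of size at most $(1+\varepsilon)/w$. A cover at least as small is found by taking vertices in decreasing order of $t_i$.

An $\alpha$-approximation thus yields a cover of size at most $\alpha(1+\varepsilon)^2\Delta^{1-\theta}K$. If $\alpha<(1-1/\Delta)\Delta^\theta$ and $\varepsilon$ is small, this ratio is less than $\Delta-1$. □

### A.4 Proof of Theorem 5.3

Let $\mathcal Q$ be a family of triples on $\nu$ vertices. It is NP-complete to decide whether the vertices can be two-colored with no monochromatic triple [21]. Put $\kappa=(1-\sigma)/\sigma$. We write $\asymp$ for equality up to factors that depend only on $\sigma$.

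**Construction.** Let $\Lambda$ be a large integer, $S=\nu\Lambda$, and $Z=4S$. For each vertex $v$, create an MFI $f_v$ with funds 1 and an MFI $g_v$ with funds $Z$. For each triple $Q$, create MFIs $h_Q$ and $h'_Q$ with funds $4Z$. There are three kinds of village.

- A *vertex village* with endowment 1 uses $f_v$ and $g_v$.
- Two *test villages*, each with endowment $\delta$, use $\{f_v:v\in Q\}\cup\{h_Q\}$ and $\{g_v:v\in Q\}\cup\{h'_Q\}$, respectively.
- Two *targets*, with endowments $\eta$ and $\eta'$, are captive to $h_Q$ and $h'_Q$, respectively.

With $\Gamma=32Z(\nu+1)$, we require

$$\delta\le\frac{\Gamma^{-1/\sigma}}{4|\mathcal Q|},\qquad\eta,\eta'\le\tfrac12(\delta/\Gamma)^{1/\sigma}.\tag{5}$$

**Equilibrium estimates.** After any grant, the funds $t_v$ of $f_v$ lie in $[1,Z/2]$. The funds of $g_v$ lie in $[Z,2Z]$, and those of $h_Q$ and $h'_Q$ lie in $[4Z,8Z]$. The total endowment is at most $\nu+1$, so every price is at most $\nu+1$.

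In terms of prices, (2) reads

$$x_{j,i}=\frac{d_jq_i^{-\sigma}}{\sum_{k\in B_j}q_k^{1-\sigma}}.\tag{6}$$

Since $x_{j,i}\le8Z$ and $|B_j|\le4$, we obtain $q_i\ge(d_j/\Gamma)^{1/\sigma}$ whenever $i\in B_j$. By (5), the test villages together borrow at most $1/2$ from any $f_v$ or $g_v$, and each target borrows at most $1/2$.

Consequently, a vertex village receives at least half of the funds of $f_v$ and of $g_v$. A test village receives at least half of the funds of its $h_Q$ or $h'_Q$.

Within a village, a larger loan means a lower price. So $g_v$ is the cheapest MFI of its vertex village, and $h_Q$ or $h'_Q$ is the cheapest of its test village. Up to a factor of four, the denominator in (6) is therefore the largest term among the other MFIs. Solving (6) successively gives

$$q_{f_v}\asymp1/t_v,\qquad q_{g_v}\asymp Z^{-1/\sigma}t_v^{\kappa},$$

$$y_{h_Q}\asymp(Z/\delta)^{1/\sigma}\Big(\min_{v\in Q}t_v\Big)^{-\kappa},\qquad y_{h'_Q}\asymp(Z/\delta)^{1/\sigma}Z^{-\kappa/\sigma}\Big(\max_{v\in Q}t_v\Big)^{\kappa^2}.$$

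**Choice of endowments.** Choose $\delta$ within a factor of two of its bound in (5). Choose rational $\eta,\eta'$ within a factor of two of

$$\tau_0(\delta/Z)^{1/\sigma}\qquad\text{and}\qquad\tau_0(\delta/Z)^{1/\sigma}Z^{\kappa/\sigma}\Lambda^{-\kappa^2},$$

respectively. Here $\tau_0\le\delta/(\nu+1)$ is small enough for (5) to hold. All these numbers can be taken with $O(\log(\Lambda\nu|\mathcal Q|))$ bits.

Every village that is not a target has utility at least $\delta/(\nu+1)\ge\tau_0$. The two targets of $Q$ have utilities

$$\asymp\tau_0\Big(\min_{v\in Q}t_v\Big)^{-\kappa}\qquad\text{and}\qquad\asymp\tau_0\Big(\max_{v\in Q}t_v/\Lambda\Big)^{\kappa^2}.\tag{7}$$

**The gap.** Given a proper two-coloring, raise $t_v$ to $\Lambda$ on one color class. Both quantities in (7) are then $\asymp\tau_0$. So the instance is good for some $\tau\asymp\tau_0$.

Suppose instead that no proper coloring exists. For any grant, color $v$ according to whether $t_v\ge\sqrt\Lambda$. Some triple is monochromatic, so one of its targets has utility $O(\tau\Lambda^{-\kappa'})$, where $\kappa'=\min\{\kappa,\kappa^2\}/2$. Since $1\le t_v\le2\nu\Lambda$, every target has utility $O(\tau\nu^{\kappa^2})$. The instance is therefore bad with

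$$G=\Omega\big(\nu^{-\kappa^2}\Lambda^{\kappa'/(2|\mathcal Q|)}\big).$$

We have $n=2\nu+2|\mathcal Q|$. Take $C$ to be a positive integer and $\Lambda=2^{n^{C+2}}$. Then $G>2^{n^C+2}$ for large $n$, and Lemma 5.1 completes the proof. □

### A.5 Proof of Theorem 5.4

We reduce from Vertex Cover [28]. Take a graph with $n$ vertices, none isolated, an edge set $E$, and an integer $1\le k\le n$. Take $C$ to be a positive integer and $n$ large. Put

$$\zeta=\frac1{4k+4},\qquad S=k(2+4\zeta),\qquad\eta=2^{-n^{C+1}}.$$

Each vertex is an MFI with funds 2. It has a captive village with endowment 4 and rate $e_j=1$. Each edge is a village with endowment $\eta$ and rate $e_j=2$ that uses its two endpoints.

Our bounds hold at every equilibrium point, so equilibrium selection plays no role. For (1) with $\lambda>0$, existence is Theorem 4.4 of [20]. In the other cases, as in [7], an equilibrium is a minimizer over $\{r_i>1\}$ of the convex function $\sum_i(T_i+s_i)r_i+\sum_jd_j\log N_j$, with $N_j$ evaluated at the leverages $1/(1+r_i-e_j)$. This function tends to infinity at the boundary and at infinity, so a minimizer exists.

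Each village's utility is strictly increasing in every loan at an equilibrium allocation. For (1), this is because $1-\lambda-\lambda\log x>0$ for $0<x\le2+S$. Hence all net prices are positive and all budgets are tight. It follows that $r_i>1$ and that the captive village of $i$ borrows $4/r_i$.

Also $r_i<4$, since otherwise demand would be at most $1+\eta|E|/3<2$. Every captive village therefore has utility at least one.

**A cover gives a high value.** Suppose that there is a cover of size at most $k$, and raise the funds of its MFIs to $4+4\zeta$. At each of them, the captive village borrows less than 4. The edge villages borrow more than $4\zeta$ there and spend at most $\eta|E|$. Hence $r_i-1\le\eta|E|/(4\zeta)$.

By spending half its endowment at each endpoint, an edge village can afford the loans $x=2\zeta/|E|$ and $x'=\eta/6$. Both are at most one. In either setting, their utility is at least $2\sqrt{xx'}$. So the optimum is at least $\sqrt{\zeta\eta/|E|}$.

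**A high value gives a cover.** For any grant, let $X$ be the set of MFIs whose funds exceed $4-4\zeta$. Since $(k+1)(2-4\zeta)=2k+1>S$, we have $|X|\le k$.

For $i\notin X$, the inequality $4/r_i\le4-4\zeta$ gives $r_i-1\ge\zeta$. An edge not covered by $X$ thus borrows at most $\eta/\zeta$ in total. For $0<x\le1$, we have $x(1+\log(1/x))\le4x^{3/4}$. So in either setting, that edge's utility is at most $8(\eta/\zeta)^{3/4}$.

The ratio of the two bounds is $\eta^{-1/4}/\mathrm{poly}(n)$, which exceeds $2^{n^C}$ for large $n$. Therefore, whenever a cover of size at most $k$ exists, the set $X$ obtained from any $2^{n^C}$-approximation is such a cover. □
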